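# Sharp step-sizes and exact worst-case complexity for primal-dual constraint aggregation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study convex programs with linear constraints $Ax=b$ that admit a Lagrange multiplier. For Davidson's primal-dual constraint aggregation method with constant parameters and exact subproblems, we determine the exact parameter region in which the primal iterates always converge.

We then give a version with one aggregate constraint whose averaged iterate has error $O(1/N)$ after $N$ exact subproblems, for any prox-parameter. On feasibility problems its residual is at most $\|A\|R/(2N)$, where $R$ is the initial distance to a solution, and the method uses neither $\|A\|$ nor $R$. With one aggregate per block of rows, the estimate holds for all scalings of the blocks at once.

The constant is optimal. Suppose $A$ has $m$ orthonormal rows and a kernel of dimension at least $2N+2$. Then no deterministic method that sees the rest of the problem only through the subproblems does better, even if it knows $A$ and keeps $m-2N$ aggregates in every subproblem.

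## 1 Primal-dual constraint aggregation with long steps

We deal with the problem

$$\min\{f(x)\mid x\in X,\ Ax=b\}, \tag{P}$$

in which $f:\mathbf R^n\to\mathbf R$ is convex, $X$ is closed and convex, and $A$ is a nonzero $m\times n$ matrix. The feasible set, the solution set and the optimal value are denoted by $\mathcal X$, $\mathcal X_*$ and $f_*$. The norm $|\cdot|$ is Euclidean, and $L_A=\|A\|^2$. Our standing assumption is the following.

**A1:** there are $x^*\in\mathcal X$ and $p^*\in\mathbf R^m$ with $0\in\partial f(x^*)+A^Tp^*+N_X(x^*)$, where $N_X$ is the normal cone.

We fix such a $p^*$. By A1,

$$G(x):=f(x)-f_*+\langle p^*,Ax-b\rangle\ge 0,\qquad x\in X. \tag{1}$$

An *aggregate* is a constraint $\langle s,Ax-b\rangle=0$ with $s\in\mathbf R^m$. Solving (P) through subproblems that contain only a few aggregates was proposed by Ermoliev, Kryazhimskii and Ruszczyński [8]. Davidson added a proximal term [5] and then a dual sequence [6]. The main theorem of [6] states that, for compact $X$ and steps of length at most $1/2$ restricted further in terms of $A$, the distance to the primal-dual solutions decreases and all primal limit points are optimal. It yields accuracy $\delta$ in $O(\delta^{-2})$ iterations. That paper leaves open whether unit steps, which worked well in its tests, can be justified, and how the aggregates should be chosen.

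For methods without aggregates, the order $O(\delta^{-1})$ is now classical [14, 2]. It can be reached without knowing $L_A$ [12, 11], with larger constants than ours. When $L_A$ is known, small constants come from over-relaxation [2], whose limiting case is the Peaceman–Rachford method studied in [3]. That is the closest earlier method, and we compare with it in Remark 2.3.

Lower bounds of order $\delta^{-1}$ are known when $A$ is available only through matrix-vector products [13, 16]. Exact minimax values are known for linear equations [13], for fixed-point residuals [17, 10], and for the KKT residual of linear-span schemes built on linearized ADMM [4]. These lower bounds do not cover a method that knows $A$ and places constraints of (P) inside its subproblems.

We prove three things.

- Theorem 1 enlarges the step-size range of [6] to one that is sharp for constant parameters and exact subproblems.
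- Theorem 2 changes the aggregate so that the step-size no longer depends on $A$. It gives an $O(1/N)$ estimate for all block scalings simultaneously.
- Theorems 3 and 4 bound, from both sides, the best error that deterministic methods can guarantee with $N$ subproblems of $J$ aggregates each, when $\dim\ker A\ge 2N+2$. In particular, the constant of Theorem 2 cannot be reduced.

We start with the basic method of [6].

**Method 1.** Take $x^0\in\mathbf R^n$, $p^0\in\mathbf R^m$ and tolerances $\mu\ge0$, $0\le\eta<1/2$. For $k=0,1,\dots$:

(1) With $\gamma_k>0$, solve approximately

$$\min\{f(x)+\langle p^k,Ax-b\rangle+\tfrac{\gamma_k}{2}|x-x^k|^2\mid x\in X,\ \langle Ax^k-b,Ax-b\rangle=0\}.$$

This means finding $u^k\in X$ and $g^k\in\partial f(u^k)$ such that

$$\langle g^k+A^Tp^k+\gamma_k(u^k-x^k),\,x-u^k\rangle\ge-\mu\gamma_k|u^k-x^k|^2,\qquad x\in\mathcal X, \tag{2}$$

$$|\langle Ax^k-b,Au^k-b\rangle|\le\eta|Ax^k-b|^2. \tag{3}$$

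(2) Put $x^{k+1}=x^k+\alpha_k(u^k-x^k)$ and $p^{k+1}=p^k+\beta_k(Au^k-b)$.

An exact solution satisfies (2) and (3) with $\mu=\eta=0$. If $\alpha_k>1$, the point $x^{k+1}$ may leave $X$. This is harmless, because the next subproblem is still well defined.

**Theorem 1.** *Assume A1, put $\kappa=2\eta/(1-2\eta)$, and suppose that*

*(a) $\inf\alpha_k>0$, $\sup\gamma_k<\infty$, and $\beta_k=\omega\alpha_k/\gamma_k$ for a constant $\omega>0$;*

*(b) $\alpha_k\le\bar\alpha<2$ and $\beta_kL_A/\gamma_k\le K$ for all $k$, where*

$$K(2-\bar\alpha+\kappa)<(2+\kappa)(2-\bar\alpha-2\mu). \tag{4}$$

*Then:*

*(i) The sequences $\{x^k\}$ and $\{u^k\}$ converge to the same point of $\mathcal X_*$.*

*(ii) There are $\lambda\in(0,1/L_A)$ and $c>0$ such that, for every $x^*\in\mathcal X_*$, the quantity*

$$E_k=|x^k-x^*|^2-\lambda|Ax^k-b|^2+|p^k-p^*|^2/\omega$$

*satisfies*

$$E_{k+1}\le E_k-c\,\alpha_k|u^k-x^k|^2-(2\alpha_k/\gamma_k)G(u^k).$$

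*(iii) For positive constants $\alpha,\beta,\gamma$ and exact subproblems, the hypotheses reduce to*

$$\alpha<2,\qquad \beta L_A<2\gamma. \tag{5}$$

*If positive numbers $\alpha,\beta,\gamma,L_A$ violate (5), there is a problem with this value of $L_A$, with $f=0$ and $X$ a ball, and there is a starting pair with $x^0\in X$, for which $\operatorname{dist}(x^k,\mathcal X)\ge1$ for all $k$.*

**Proof.** Within one iteration we drop the index $k$ and write

$$d=u-x,\qquad r=Ax-b,\qquad v=Au-b,\qquad\text{so that } Ad=v-r.$$

For a symmetric positive semidefinite matrix $W$, put $\langle h,h'\rangle_W=\langle Wh,h'\rangle$ and $|h|_W^2=\langle h,h\rangle_W$. For $x^*\in\mathcal X_*$, the function

$$\Phi(x)=|x-x^*|^2-|Ax-b|_W^2$$

is the quadratic form of $I-A^TWA$ evaluated at $x-x^*$. Expanding it and using $x-x^*=(u-x^*)-d$ gives

$$\Phi(x+\alpha d)-\Phi(x)=-\alpha(2-\alpha)\big(|d|^2-|Ad|_W^2\big)+2\alpha\langle d,u-x^*\rangle+2\alpha\langle r-v,v\rangle_W. \tag{6}$$

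We first prove (ii). Define

$$\lambda=\frac{K}{(2+\kappa)L_A},\qquad c=2-\bar\alpha-2\mu-(2-\bar\alpha+\kappa)\lambda L_A .$$

By (4), $c>0$, and hence $\lambda L_A<1$. The dual update gives

$$\big(|p+\beta v-p^*|^2-|p-p^*|^2\big)/\omega=(2\alpha/\gamma)\langle p-p^*,v\rangle+(\alpha\beta/\gamma)|v|^2 .$$

Inequality (2) at $x^*$, together with convexity of $f$, gives

$$\langle d,u-x^*\rangle+\langle p-p^*,v\rangle/\gamma\le\mu|d|^2-G(u)/\gamma .$$

Combining these two relations with (6) for $W=\lambda I$, we obtain

$$\frac{E_{k+1}-E_k}{\alpha}\le-(2-\alpha-2\mu)|d|^2+(2-\alpha)\lambda|Ad|^2-\Big(2\lambda-\frac\beta\gamma\Big)|v|^2+2\lambda\langle r,v\rangle-\frac{2G(u)}\gamma. \tag{7}$$

By (3),

$$|Ad|^2-|v|^2=|r|^2-2\langle r,v\rangle\ge(1-2\eta)|r|^2, \tag{8}$$

so $2\langle r,v\rangle\le2\eta|r|^2\le\kappa(|Ad|^2-|v|^2)$. The right-hand side of (7) is therefore at most

$$-\big[2-\alpha-2\mu-(2-\alpha+\kappa)\lambda L_A\big]|d|^2-\big[(2+\kappa)\lambda-\beta/\gamma\big]|v|^2-2G(u)/\gamma .$$

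The second bracket is nonnegative by the choice of $\lambda$. The first decreases in $\alpha$, because $\lambda L_A<1$, so it is at least $c$. This proves (ii).

To prove (i), note that $E_k\ge(1-\lambda L_A)|x^k-x^*|^2$. Thus $\{x^k\}$ is bounded and $E_k$ converges. By (a), (ii) and (1), we have $u^k-x^k\to0$ and $G(u^k)\to0$. Then (8) gives $Au^k-b\to0$, and so $f(u^k)\to f_*$. Hence every limit point of $\{x^k\}$ is optimal.

We finish with Opial's argument. Let $\hat x,\tilde x$ be two limit points. The sequence $|x^k-\hat x|^2-|x^k-\tilde x|^2$ is a difference of two sequences of the form $E_k$, so it converges. Both $|\hat x-\tilde x|^2$ and $-|\hat x-\tilde x|^2$ are subsequential limits of it. Therefore $\hat x=\tilde x$.

It remains to prove (iii). For constant parameters take $\omega=\beta\gamma/\alpha$. With $\mu=\kappa=0$, condition (b) becomes (5).

If $\alpha\ge2$, take $n=m=1$, $A=L_A^{1/2}$, $b=0$, $X=[-1,1]$ and $x^0=1$. Then $u^k=0$ and $x^k=(1-\alpha)^k$.

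Now let $\alpha<2$ and $\beta L_A\ge2\gamma$. Put

$$\sigma=(2\gamma/\beta)^{1/2}\le L_A^{1/2},\qquad t=\big((2-\alpha)/\alpha\big)^{1/2}.$$

Take $A=\operatorname{diag}(\sigma,\sigma,L_A^{1/2})$ and $b=0$, and let $X\subset\mathbf R^3$ be the ball of radius $1+t$ about the origin. Then $\mathcal X=\{0\}$. All third coordinates below vanish, and we identify the plane of the first two with $\mathbf C$. Choose the starting pair so that the following holds for $k=0$:

$$|x^k|=1,\qquad p^k=(\gamma/\sigma)\,t(t-i)\,x^k. \tag{9}$$

Suppose (9) holds for some $k$. The subproblem projects $x^k-(\sigma/\gamma)p^k=(1-t^2+it)x^k$ onto the part of $X$ orthogonal to $x^k$. Thus $u^k=itx^k$. Since $1+t^2=2/\alpha$ and $\beta\sigma=2\gamma/\sigma$,

$$x^{k+1}=(1-\alpha+i\alpha t)x^k=\frac{t+i}{t-i}\,x^k,\qquad p^{k+1}=\frac\gamma\sigma\,t(t+i)\,x^k .$$

So (9) holds for $k+1$, and hence for all $k$. ∎

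**Remark 1.** Rule A of [6] uses $\omega=1$, $\mu=1/2$, $\eta=1/4$ and $\alpha_k\le1/(2(1+L_A/\gamma_k^2))$. It satisfies (4) with $\bar\alpha=K=1/2$. The bounds on $\alpha_k$ and $\gamma_k$ in (a) are not listed in [6], but some such condition is needed to prevent stalling. The adaptive rule B of [6] is not treated here.

For exact subproblems and constant parameters with $\beta=\alpha/\gamma$, rule A can be doubled to $\alpha\le\gamma^2/(\gamma^2+L_A)$, as noted in [6]. The exact range is $\alpha<2\min\{1,\gamma^2/L_A\}$, which is between two and four times longer.

**Remark 2.** Sharp thresholds of this type are known for the Chambolle–Pock method [9, 1]. In its standard form the analogue of $\beta L_A/\gamma$ must stay below $4/3$.

### 1.1 Method 2

By Theorem 1(iii), constant steps in Method 1 must depend on $L_A$. This dependence disappears when the dual vector is moved from the objective into the aggregate.

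Fix a partition of the rows into $J\ge1$ blocks $A_jx=b_j$, and write $h_j$ for the $j$th block of $h\in\mathbf R^m$. We use one aggregate per block.

**Method 2.** Take $x^0\in\mathbf R^n$, $p^0\in\mathbf R^m$ and $\gamma>0$. For $k=0,1,\dots$:

(1) Put $s^k=p^k+Ax^k-b$ and find

$$u^k=\operatorname{argmin}\{f(x)+\tfrac\gamma2|x-x^k|^2\mid x\in X,\ \langle s_j^k,A_jx-b_j\rangle=0,\ j=1,\dots,J\}. \tag{10}$$

(2) Put $x^{k+1}=x^k+\alpha_k(u^k-x^k)$ and $p^{k+1}=p^k+\alpha_k(Au^k-b)$.

After $N$ subproblems the output is

$$\bar u^N=\frac1{M_N}\sum_{k<N}\alpha_ku^k\in X,\qquad M_N=\sum_{k<N}\alpha_k .$$

For weights $w_1,\dots,w_J\ge0$, let $W$ be the diagonal matrix with $|h|_W^2=\sum_jw_j|h_j|^2$. We call $W$ *admissible* if $I-A^TWA$ is positive semidefinite. For example, $W=I/L_A$ is admissible. The method itself involves no weights.

**Theorem 2.** *Assume A1. Let $\gamma>0$ be arbitrary, let $0<\alpha_k\le2$, and let (10) be solved exactly.*

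*(i) If $p^0=0$, then for every $N\ge1$, every $x^*\in\mathcal X_*$ and every admissible $W$,*

$$f(\bar u^N)-f_*+\frac{\gamma M_N}{2}\,|A\bar u^N-b|_W^2\le\frac{\gamma|x^0-x^*|^2}{2M_N}. \tag{11}$$

*(ii) For any $p^0$, if $\inf\alpha_k>0$, then $\bar u^N$ converges to a point of $\mathcal X_*$. If also $\sup\alpha_k<2$, then $x^k$ and $u^k$ converge to that point.*

**Proof.** We keep the notation of the previous proof. Let $W$ be admissible, so that $\Phi\ge0$. For a fixed $q\in\mathbf R^m$ put

$$E_k=\Phi(x^k)+|p^k-q|_W^2 .$$

In one iteration the second term changes by $2\alpha\langle p-q,v\rangle_W+\alpha^2|v|_W^2$. Adding (6), we get

$$E_{k+1}-E_k=-\alpha(2-\alpha)\big(|d|^2-|Ad|_W^2+|v|_W^2\big)+2\alpha\big(\langle d,u-x^*\rangle+\langle s,v\rangle_W-\langle q,v\rangle_W\big). \tag{12}$$

The aggregates give $\langle s,v\rangle_W=\sum_jw_j\langle s_j,v_j\rangle=0$, whatever the weights are. Since $x^*$ is feasible in (10), optimality of $u$ gives $\gamma\langle d,u-x^*\rangle\le f_*-f(u)$. Hence

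$$E_{k+1}-E_k\le-\alpha(2-\alpha)\big(|d|^2-|Ad|_W^2+|v|_W^2\big)-\frac{2\alpha}\gamma\big(f(u)-f_*+\gamma\langle q,v\rangle_W\big). \tag{13}$$

The first term on the right is nonpositive.

For (i), take $q=0$ and sum (13) over $k<N$. We have $E_0\le|x^0-x^*|^2$ and

$$E_N\ge|p^N|_W^2=M_N^2|A\bar u^N-b|_W^2 .$$

By convexity of $f$,

$$M_N^2|A\bar u^N-b|_W^2+\frac{2M_N}\gamma\big(f(\bar u^N)-f_*\big)\le|x^0-x^*|^2 .$$

This is (11). The multiplier $p^*$ was not used.

For (ii), take $W=I/(2L_A)$ and $q=2L_Ap^*/\gamma$. Then (13) gives

$$E_{k+1}\le E_k-\tfrac12\alpha(2-\alpha)\big(|d|^2+|v|^2/L_A\big)-(2\alpha/\gamma)G(u). \tag{14}$$

So $E_k$ converges, and $\{x^k\}$ and $\{p^k\}$ are bounded. The points $u^k=x^k+(x^{k+1}-x^k)/\alpha_k$ are bounded as well. Moreover,

$$A\bar u^N-b=\frac{p^N-p^0}{M_N}\to0,\qquad 0\le G(\bar u^N)\le\frac{\gamma E_0}{2M_N}\to0 .$$

Thus all limit points of $\{\bar u^N\}$ are optimal.

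Let $\hat x,\tilde x$ be two of them. Subtracting the corresponding sequences $E_k$ shows that $\langle x^k,\hat x-\tilde x\rangle$ converges. Then $\langle u^k,\hat x-\tilde x\rangle$ and $\langle\bar u^N,\hat x-\tilde x\rangle$ converge too. Hence $\langle\hat x,\hat x-\tilde x\rangle=\langle\tilde x,\hat x-\tilde x\rangle$, that is, $\hat x=\tilde x$.

If $\sup\alpha_k<2$, then (14) shows that $u^k-x^k$, $Au^k-b$ and $G(u^k)$ tend to zero. As in Theorem 1(i), $x^k$ and $u^k$ have a common limit, which is then also the limit of the averages. ∎

**Remark 2.1. Complexity bound.** Let $p^0=0$, $\alpha_k\equiv2$ and $R\ge\operatorname{dist}(x^0,\mathcal X_*)$. Take $W=I/L_A$ in (11). Dropping the residual term gives the first estimate below. Using (1) and solving a quadratic inequality gives the second:

$$f(\bar u^N)-f_*\le\frac{\gamma R^2}{4N},\qquad |A\bar u^N-b|\le\frac{L_A^{1/2}R+2L_A|p^*|/\gamma}{2N}.$$

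So, for every $\gamma$, the accuracy criterion of [6] is met after $O(\delta^{-1})$ subproblems.

For $\rho>0$, apply the inequality $\rho y\le\gamma Ny^2/L_A+\rho^2L_A/(4\gamma N)$ with $y=|A\bar u^N-b|$. It turns (11) into

$$f(\bar u^N)-f_*+\rho|A\bar u^N-b|\le\frac{\gamma R^2+\rho^2L_A/\gamma}{4N}. \tag{15}$$

For $\gamma=\rho L_A^{1/2}/R$ the right-hand side is $\rho L_A^{1/2}R/(2N)$.

If $f=0$, the iterates do not depend on $\gamma$, and there is nothing to tune. In that case (11) gives

$$|A\bar u^N-b|\le\frac{\|A\|R}{2N},\qquad |A_j\bar u^N-b_j|\le\frac{\|A_j\|R}{2N},\quad j=1,\dots,J. \tag{16}$$

For the block estimate, take the single nonzero weight $w_j=\|A_j\|^{-2}$.

**Remark 2.2. Further aggregates and the unit step.** The proof uses only two facts about (10). Its feasible set is closed, convex and lies between $\mathcal X$ and $X$, and its solution satisfies $\langle s_j^k,A_ju^k-b_j\rangle\le0$. Further aggregates may therefore be added freely.

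The third method of [6] imposes both $\langle p^k,Ax-b\rangle=0$ and $\langle Ax^k-b,Ax-b\rangle=0$. The idea of aggregating with $p^k$ comes from there. Suppose $\gamma$ and $\beta_k/\alpha_k$ are constant, and divide $p^k$ by the latter constant. The two constraints are unchanged, and they imply ours with $J=1$. So Theorem 2 applies to that method. In particular, the unit step, used as a heuristic in [6, Section 2.2], gives convergence for every $\gamma>0$.

**Remark 2.3. Comparison with fixed weights.** Fix an admissible $W$, drop the aggregates from (10), and add $\gamma\langle s^k,Ax-b\rangle_W$ to the objective. The result is the relaxed linearized augmented Lagrangian method, a form of the methods of [2, 3], and our $E_k$ is its usual merit function. Identity (12) gives (11) for that method too, for this one $W$. Thus the constant in (15) is already attainable when $L_A$ is known.

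In Method 2, the Lagrange multipliers of the aggregates take the place of the weights. This resembles the correspondence between fixed steps and subspace searches in [7]. The gain is that (11) holds for every admissible $W$ at once. The following example shows that no choice of admissible weights based on $A$ alone has this property.

Let $J=4N^2$, $f=0$, $X=\mathbf R^{J+1}$ and $b=0$. For $x=(\xi_0,\dots,\xi_J)$ put $A_jx=(\xi_0,\xi_j)$. Each block has norm one. Admissibility forces $\sum_jw_j\le1$, so $w_j\le1/(4N^2)$ for some $j$.

Start the fixed-weight method at the $j$th unit vector, with $p^0=0$ and $\alpha_k\equiv2$. Only the coordinate $\xi=\xi_j$ and its dual coordinate $\pi$ move:

$$\xi^{k+1}=\xi^k-2w_j(\pi^k+\xi^k),\qquad \pi^{k+1}=\pi^k+\xi^k+\xi^{k+1}.$$

By induction, $0\le\pi^k\le2k$ and $1\ge\xi^k\ge1-2w_jk^2\ge1/2$ for $k\le N$. The $j$th block residual of the average is therefore at least $1/2$, while (16) guarantees $1/(2N)$ for Method 2.

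For the largest block residual alone, the order $1/N$ also follows from Nesterov's minimax scheme [15, Section 2.3], with a larger constant.

**Remark 2.4. Inexact subproblems.** Suppose that $u^k\in X$ satisfies only

$$\gamma\langle u^k-x^k,u^k-x^*\rangle\le f_*-f(u^k)+\mu_k,\qquad\langle s^k,Au^k-b\rangle_W\le\eta_k .$$

By (12), the right-hand side of (11) then grows by $M_N^{-1}\sum_{k<N}\alpha_k(\mu_k+\gamma\eta_k)$. So the errors enter only through their average.

### 1.2 Method 3

Now let the $J$ aggregates be arbitrary, with $1\le J\le m$. Denote the singular values of $A$ by $\sigma_1\ge\sigma_2\ge\dots$, continued by zeros. Let the columns of $U$ be orthonormal left singular vectors for $\sigma_1,\dots,\sigma_{J-1}$.

**Method 3.** Run Method 2 with one block, $p^0=0$ and $\alpha_k\equiv2$, on the data

$$X'=\{x\in X\mid U^T(Ax-b)=0\},\qquad A'=(I-UU^T)A,\qquad b'=(I-UU^T)b .$$

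Each subproblem contains $J$ aggregates of the original system. Of these, $J-1$ are permanent and one changes.

**Theorem 3.** *Assume A1 and exact subproblems. Let $\rho$, $R$ and $\sigma$ be positive, with $R\ge\operatorname{dist}(x^0,\mathcal X_*)$ and $\sigma\ge\sigma_J$. For $\gamma=\rho\sigma/R$, Method 3 satisfies*

$$f(\bar u^N)-f_*+\rho|A\bar u^N-b|\le\frac{\rho\sigma R}{2N},\qquad N\ge1 .$$

**Proof.** On $X'$ we have $A'x-b'=Ax-b$, so the new problem has the same feasible set and the same solutions. Since $\|A'\|=\sigma_J$, the matrix $W=I/\sigma^2$ is admissible for $A'$. Hence (11), and with it (15), holds with $\sigma^2$ in place of $L_A$. Substitute the value of $\gamma$. ∎

## 2 Worst-case results

We now show that the estimates above cannot be improved in general, whatever aggregates are chosen. As in [6], the subproblem solver is treated as a black box.

Fix $A$, $b$, a point $x^0$ with $Ax^0=b$, and numbers $R,\rho>0$. The problem class consists of all pairs $(f,X)$, with $f$ convex and $X$ convex and compact, for which A1 holds and $\operatorname{dist}(x^0,\mathcal X_*)\le R$. The point $x^0$ need not lie in $X$.

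A *$(J,N)$-method* is a deterministic procedure that knows $A,b,x^0,R,\rho$ and may compute anything from them. It learns about $(f,X)$ through $N$ calls. In each call it chooses $g\in\mathbf R^n$, $\gamma\ge0$ and a matrix $S$ with at most $J$ rows, all of which may depend on the earlier answers. It receives a solution of

$$\min\{f(x)+\langle g,x\rangle+\tfrac\gamma2|x|^2\mid x\in X,\ S(Ax-b)=0\}. \tag{17}$$

If there are several solutions, any of them may be returned. At the end the method must output a point $\hat x\in X$.

The exact subproblems of Methods 1–3 all have the form (17). Let $\Delta(J,N)$ be the infimum, over all $(J,N)$-methods, of the worst-case value of

$$f(\hat x)-f_*+\rho|A\hat x-b| .$$

### 2.1 Test problem description

After a translation we may assume $x^0=0$ and $b=0$. Suppose that $\sigma:=\sigma_{J+2N}>0$. Let $Y$ be the span of the first $J+2N$ right singular vectors of $A$, and let $Z=\ker A$. Then $Y\perp Z$, and $|Ay|\ge\sigma|y|$ for $y\in Y$.

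Fix $0<\varepsilon<R$ and define $\ell>0$ by $4N\ell^2+\varepsilon^2=R^2$. Given orthonormal vectors $a_1,\dots,a_N\in Y$ and $c_1,\dots,c_{N+1}\in Z$, put

$$\begin{aligned}
e_0&=\ell(a_1+c_1),\\
e_j&=\ell(a_{j+1}-a_j+c_{j+1}+c_j),\qquad1\le j<N,\\
e_N&=\ell(c_N-a_N)+\varepsilon c_{N+1}.
\end{aligned}$$

These vectors are pairwise orthogonal. Indeed, consecutive ones have inner product $-\ell^2+\ell^2=0$, and the others share no basis vector. The partial sums $z_k=e_0+\dots+e_{k-1}$ are

$$z_k=\ell\Big(a_k+c_k+2\sum_{j<k}c_j\Big)\quad(k\le N),\qquad z_{N+1}=2\ell\sum_{j\le N}c_j+\varepsilon c_{N+1}.$$

Consequently

$$Az_k=\ell Aa_k\quad(k\le N),\qquad Az_{N+1}=0,\qquad|z_k|\le|z_{N+1}|=R. \tag{18}$$

Let $B$ be the closed ball of radius $2R$ about the origin, and set

$$X_k=\big(e_0+\operatorname{span}\{e_1,\dots,e_{k-1}\}\big)\cap B,\qquad k=1,\dots,N+1 .$$

The test problem has $f=0$ and $X=X_{N+1}$. It belongs to the class, with solution $z_{N+1}$ and multiplier $p^*=0$. For $k\le N$, the set $X_k$ depends only on the vectors $a_j,c_j$ with $j\le k$, and it contains $z_k$ in its relative interior.

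### 2.2 Lower bound

We choose the vectors $a_k,c_k$ while the method runs, following the resisting-oracle technique used in [13, 16]. A direct use of that technique would keep all later vectors orthogonal to all $J$ aggregates of each call, and would need about $JN$ dimensions. We keep them orthogonal to just one vector per call, formed from the Lagrange multiplier of that call. This is why $J+2N$ dimensions suffice.

**Theorem 4.** *Let $1\le J\le m$, $N\ge1$ and $\dim\ker A\ge2N+2$. Then*

$$\frac{\rho\,\sigma_{J+2N}R}{2N}\le\Delta(J,N)\le\frac{\rho\,\sigma_JR}{2N}. \tag{19}$$

*The lower bound holds already on problems with $f=0$. In particular, if $\sigma_{J+2N}=\sigma_1$, then*

$$\Delta(J,N)=\frac{\rho L_A^{1/2}R}{2N},$$

*and this value is attained by Method 2 with a single aggregate, $p^0=0$, $\alpha_k\equiv2$ and $\gamma=\rho L_A^{1/2}/R$.*

**Proof.** The upper bound follows from Theorem 3 by letting $\sigma$ decrease to $\sigma_J$. The last assertion follows from (15) and the lower bound. To prove the lower bound we may assume $\sigma=\sigma_{J+2N}>0$. Fix a $(J,N)$-method.

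*Answering the calls.* Suppose that $k-1$ calls have been answered and that vectors $a_j,c_j,h_j$, $j<k$, have been defined. Let the $k$th call be $(g_k,\gamma_k,S_k)$. Choose a unit vector $a_k\in Y$ with

$$S_kAa_k=0,\qquad a_k\perp g_k,\qquad a_k\perp a_j,\ h_j\quad(j<k).$$

This is possible, since there are at most $J+2k-1<\dim Y$ linear conditions. Also choose a unit vector $c_k\in Z$ orthogonal to $g_k$ and to all $c_j,h_j$ with $j<k$.

The set $X_k$ is now determined. Let $u_k$ solve

$$\min\{\langle g_k,x\rangle+\tfrac{\gamma_k}2|x|^2\mid x\in X_k,\ S_kAx=0\}.$$

The set $X_k$ is compact, and by (18) its relative interior point $z_k$ is feasible. A convex program with finite optimal value has a Lagrange multiplier if its explicit constraints are affine and hold at a relative interior point of the underlying set [18, Theorem 28.2]. Hence there is $\theta_k$ such that $u_k$ minimizes

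$$\psi_k(x)=\langle h_k,x\rangle+\tfrac{\gamma_k}2|x|^2,\qquad h_k:=g_k+A^TS_k^T\theta_k,$$

over all of $X_k$. We return $u_k$.

After $N$ calls the method produces a point $\hat x$. Choose a unit vector $c_{N+1}\in Z$ orthogonal to $\hat x$ and to all $c_j,h_j$ with $j\le N$. These are $2N+1<\dim Z$ conditions. The set $X$ is now determined.

*The answers are correct for $X$.* The vectors $a_k$ and $c_k$ are orthogonal to $g_k$ and are annihilated by $S_kA$. So they are orthogonal to $h_k$. The vectors $a_j,c_j$ with $j>k$ are orthogonal to $h_k$ by construction. Therefore

$$h_k\perp e_k,\dots,e_N .$$

Write any $x\in X$ as $x=x'+x''$, with $x'\in e_0+\operatorname{span}\{e_1,\dots,e_{k-1}\}$ and $x''\in\operatorname{span}\{e_k,\dots,e_N\}$. Since $x'\perp x''$, we have $|x'|\le|x|$, and so $x'\in X_k$. It follows that

$$\psi_k(x)=\psi_k(x')+\tfrac{\gamma_k}2|x''|^2\ge\psi_k(u_k).$$

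On the feasible set of the $k$th call, $\psi_k$ coincides with the objective of (17), and $u_k$ belongs to this set. Thus $u_k$ solves (17) for the test problem. The constructed run is therefore a run of the method on this problem, and in particular $\hat x\in X$.

*The error of the output.* Write $\hat x=e_0+\sum_{j=1}^Nt_je_j$. Then $0=\langle\hat x,c_{N+1}\rangle=\varepsilon t_N$, so $t_N=0$. Hence $\hat x=\sum_{k=1}^N\lambda_kz_k$ with $\sum_k\lambda_k=1$. By (18) and the Cauchy–Schwarz inequality,

$$|A\hat x|=\ell\,\Big|A\sum_k\lambda_ka_k\Big|\ge\sigma\ell\Big(\sum_k\lambda_k^2\Big)^{1/2}\ge\frac{\sigma\ell}{\sqrt N}=\frac{\sigma\sqrt{R^2-\varepsilon^2}}{2N}.$$

Since $f=0$ and $\varepsilon>0$ is arbitrary, the lower bound follows. ∎

**Remark 4.1. The value of many aggregates.** Let $\dim\ker A\ge2N+2$. If $A$ has orthonormal rows, then $\Delta(J,N)=\rho R/(2N)$ for every $J$ from $1$ to $m-2N$. In the worst case, keeping all but $2N$ of the constraints is no better than keeping the one aggregate of Method 2.

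If the singular values decay, further aggregates do help. For example, let $\sigma_j=j^{-\tau}$ for $j\le m$, with $\tau>0$, and let $J+2N\le m$. Then (19) places $\Delta(J,N)$ within a factor $(1+2N/J)^\tau$ of $\rho R/(2NJ^\tau)$. So Method 3 is asymptotically optimal as $N/J\to0$.

**Remark 4.2. Outputs outside $X$.** The requirement $\hat x\in X$ is not what causes the lower bound. When $f=0$, one extra call projects any output onto $X$. Suppose $\dim\ker A\ge2N+4$. Then Theorem 4, applied with $N+1$ calls, shows that the worst-case value of $|A\hat x-b|+\sigma_1\operatorname{dist}(\hat x,X)$ is at least $\sigma_{J+2N+2}R/(2N+2)$ for arbitrary outputs.

## 3 Conclusions

With constant parameters and exact subproblems, the primal iterates of the basic method of [6] converge on all problems satisfying A1 exactly when $\alpha<2$ and $\beta L_A<2\gamma$. Aggregating with $p^k+Ax^k-b$ removes the second restriction, and averaging makes the step $\alpha=2$ admissible. The resulting estimate holds for all admissible block scalings at once. Its constant equals the minimax value for deterministic methods with $N$ black-box subproblems of $J$ aggregates, provided that $\sigma_{J+2N}=\sigma_1$ and $\dim\ker A\ge2N+2$.

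Three matters remain open here. The two sides of (19) differ when the spectrum falls between the indices $J$ and $J+2N$. The lower bound does not cover randomized methods. Finally, we have counted subproblems, not the work of solving them or of computing singular vectors, and we have not tested the methods numerically.

## References

1. S. Banert, M. Upadhyaya, P. Giselsson, The Chambolle–Pock method converges weakly with $\theta>1/2$ and $\tau\sigma\|L\|^2<4/(1+2\theta)$, arXiv:2309.03998.
2. A. Chambolle, T. Pock, On the ergodic convergence rates of a first-order primal-dual algorithm, *Math. Program.* 159 (2016).
3. K. Chen, D. Sun, Y. Yuan, G. Zhang, X. Zhao, Peaceman–Rachford splitting method converges ergodically for solving convex optimization problems, arXiv:2501.07807.
4. K. Chen, D. Sun, Y. Yuan, G. Zhang, X. Zhao, ADMM fails to achieve an $O(K^{-1})$ ergodic KKT residual bound, arXiv:2608.16610.
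5. M. Davidson, Proximal point mappings and constraint aggregation principle, IIASA Working Paper WP-96-102 (1996).
6. M. Davidson, Primal-dual constraint aggregation with application to stochastic programming, *Ann. Oper. Res.* 99 (2000).
7. Y. Drori, A. B. Taylor, Efficient first-order methods for convex minimization: a constructive approach, *Math. Program.* 184 (2020).
8. Yu. M. Ermoliev, A. V. Kryazhimskii, A. Ruszczyński, Constraint aggregation principle in convex optimization, *Math. Program.* 76 (1997).
9. B. He, F. Ma, S. Xu, X. Yuan, A generalized primal-dual algorithm with improved convergence condition for saddle point problems, arXiv:2112.00254.
10. Z. Jia, Y. Shehu, Y. Yao, Anderson acceleration of the proximal point method: the exact adaptive minimax, a spectral phase transition, and optimal safeguarding, arXiv:2607.24643.
11. G. Lan, T. Li, Auto-conditioned primal-dual hybrid gradient method and alternating direction method of multipliers, arXiv:2410.01979.
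12. Y. Malitsky, T. Pock, A first-order primal-dual algorithm with linesearch, *SIAM J. Optim.* 28 (2018).
13. A. S. Nemirovsky, Information-based complexity of linear operator equations, *J. Complexity* 8 (1992).
14. Yu. Nesterov, Smooth minimization of non-smooth functions, *Math. Program.* 103 (2005).
15. Yu. Nesterov, *Introductory Lectures on Convex Optimization*, Kluwer, 2004.
16. Y. Ouyang, Y. Xu, Lower complexity bounds of first-order methods for convex-concave bilinear saddle-point problems, *Math. Program.* 185 (2021).
17. J. Park, E. K. Ryu, Exact optimal accelerated complexity for fixed-point iterations, *Proc. ICML* (2022).
18. R. T. Rockafellar, *Convex Analysis*, Princeton University Press, 1970.
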